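# Limits of basis and frame shrinkage for discontinuous regression functions of several variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian regression on $d\ge2$ covariates is studied when the regression function is smooth apart from one jump across an unknown hyperplane. The loss is the mean squared error at the $n$ design points. Estimating the jump and smoothing the adjusted data attains the rate for smooth functions. It is shown that, for sufficiently high smoothness, no choice of orthonormal basis can replace this adjustment. For every well-separated design, coordinatewise shrinkage or coefficient selection in any orthonormal basis has maximal risk at least $cn^{-1/2}$. In the plane this is the rate of Haar wavelets, and the lower bound persists for pixel averages. For independent design points with bounded density, the lower bound is $n^{-1/d}$ up to logarithms, with high probability, even if the basis depends on the design. It then extends to monotone shrinkage of bounded slope in tight frames of arbitrary redundancy. Both exponents are sharp: $1/2$ on the regular grid in every dimension, and $1/d$ for random designs.

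*Keywords:* Aliasing, ideal risk, jump adjustment, random design, rate of convergence, thresholding, tight frame, uncertainty principle.

## 1. Introduction

We ask whether a regression function with a jump can be estimated efficiently without estimating the jump. For one covariate, Kang, Koo and Park (2000) estimate the jump, subtract it, apply an ordinary smoother and add the jump back. They close by suggesting that even wavelet estimators need such a step, despite their local adaptivity.

With one covariate the step is not needed for the rate of convergence (Hall, Kerkyacharian and Picard, 1999). With several covariates ordinary wavelets are slow, and a standard remedy has been to look for a better transform. Ridgelets approximate a smooth function cut along a hyperplane as quickly as if there were no cut (Candès, 2001). In bivariate white noise, curvelet thresholding improves the wavelet rate $n^{-1/2}$ to nearly $n^{-2/3}$ for $C^2$ edges (Candès and Donoho, 2004). Dossal, Le Pennec and Mallat (2011) and Schäfer (2016) raise the question of how far a fixed transform can go. These works concern functions on the continuum. We show that, for sampled data, there is a barrier already at a single flat jump.

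Suppose that
$$Y_j=g(x_j)+\varepsilon_j,\qquad 1\le j\le n, \tag{1}$$
where $x_j\in[0,1]^d$, $d\ge2$, and the $\varepsilon_j$ are independent $N(0,1)$. For an integer $k\ge1$, let $\mathcal G_k$ consist of the functions
$$g=f+\Delta 1_H,\qquad \|f\|_{C^k}\le1,\quad |\Delta|\le1, \tag{2}$$
where $H$ is an open half-space. Let $\mathcal J$ be the subclass with $f=0$. We identify a function with its vector of values at the design points, and use the Euclidean norm and inner product of $\mathbb R^n$. The risk, conditional on the design, is
$$r(\hat g,g)=n^{-1}E\|\hat g-g\|^2. \tag{3}$$

Jump adjustment gives the rate $n^{-2k/(2k+d)}$ on $\mathcal G_k$. For the orthonormal basis estimators defined in Section 3, we show that the best possible exponent is $1/2$ on a grid when $k>d/2$, and $1/d$ on a random design with bounded density. The lower bounds already hold on $\mathcal J$. In particular, no orthonormal discretization of ridgelets or curvelets improves on the Haar rate for a planar grid.

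The reason is aliasing. The difference of two nearby parallel jumps is a thin strip, and sampling folds many frequency bands of the strip onto each other. A basis can be adapted to one band but not to all of them. We prove two uncertainty principles to this effect, one for separated points and one for random points.

Earlier lower bounds are of a different kind. Hypercube embeddings (Donoho, 1993) apply to all bases but need a large class, whereas $\mathcal J$ has $d+1$ parameters. Kashin (2002) treats indicators of intervals in arbitrary orthonormal systems, and Schäfer (2016) treats particular anisotropic frames. The grid limitation of Korostelev and Tsybakov (1993) concerns the error between design points, which (3) does not count. The order $n^{1-1/d}$ also occurs in range searching (Chazelle, 1989), but in a model without subtraction. Cancellation matters here, as the difference between grids and random designs shows.

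Section 2 describes the adjusted estimator, and Section 3 states the main results. The rates are compared in Section 4. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2. Jump adjustment

Throughout, $n\ge3$. Positive constants $c,C$ may depend on $d$, $k$ and the design constants $\rho,D$ introduced below. They never depend on $n$ or on the transform.

Divide $[0,1]^d$ into cubes of side $b=1/\lceil n^{1/(2k+d)}\rceil$. Let $\Pi$ be the orthogonal projection onto the vectors that are polynomials of degree less than $k$ on each cube. Choose $(\hat\Delta,\hat H)$ to minimize $\|(I-\Pi)(Y-\Delta1_H)\|$ over $\Delta\in\mathbb R$ and all half-spaces $H$, and put
$$\hat g^*=\Pi(Y-\hat\Delta1_{\hat H})+\hat\Delta1_{\hat H}. \tag{4}$$
This is the adjustment of Kang, Koo and Park (2000), with the jump fitted by least squares as in Eubank and Speckman (1994). The following benchmark is a standard consequence of model selection arguments (Birgé and Massart, 2001).

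**Lemma 1** *For every design, $\sup_{g\in\mathcal G_k}r(\hat g^*,g)\le Cn^{-2k/(2k+d)}$.*

## 3. Transform estimation and asymptotic results

A *tight frame* is a finite family of unit vectors $u_i\in\mathbb R^n$, with weights $w_i>0$, such that
$$\sum_i w_iu_iu_i^T=I. \tag{5}$$
Thus $w_i\le1$ and $\sum_iw_i=n$. We call $R=\max_iw_i^{-1}$ its redundancy. Orthonormal bases have $R=1$. The *ideal risk* of $g$, as in Donoho and Johnstone (1994), is $\iota(g)^2/n$, where
$$\iota(g)^2=\sum_iw_i\min\{\langle g,u_i\rangle^2,1\}. \tag{6}$$

An estimator is of **type A** if, for an orthonormal basis, it has one of the forms
$$\sum_i\eta_i(\langle Y,u_i\rangle)u_i\qquad\text{or}\qquad\sum_{i\in\hat S}\langle Y,u_i\rangle u_i .$$
The functions $\eta_i$ are arbitrary, and the set $\hat S$ may depend on all the data. This includes selection by blocks, trees or penalized least squares.

An estimator is of **type B**, with slope $\Lambda\ge1$, if for a tight frame
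$$\hat g=\sum_iw_i\eta_i(\langle Y,u_i\rangle)u_i, \tag{7}$$
where
$$0\le\eta_i(y')-\eta_i(y)\le\Lambda(y'-y+1)\qquad(y<y'). \tag{8}$$
Soft thresholding has $\Lambda=1$, and hard thresholding at level $t$ has $\Lambda=\max(1,t)$. An average of type B estimators is of type B with the same slope. Hence cycle spinning (Coifman and Donoho, 1995) is included.

In both types, the transform and the rules may depend on $n$ and on the design in any way. The first result concerns designs with the following property, for a fixed $\rho\in(0,1]$.

**(S)** At least $\rho n$ design points are at mutual distances at least $\rho n^{-1/d}$.

**Theorem 1** *Suppose that (S) holds.*

*(a) Every tight frame satisfies $\sup_H\iota(1_H)^2/n\ge cn^{-1/2}$, and every estimator of type A satisfies*
$$\sup_{g\in\mathcal J}r(\hat g,g)\ge cn^{-1/2}.$$

*(b) Every estimator of type B satisfies $\sup_{g\in\mathcal J}r(\hat g,g)\ge cR^{-1}\Lambda^{-9}n^{-1/2}$.*

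*(c) Let $d=2$, and let $P$ be a probability measure on $\mathbb R^2$ whose characteristic function is nonzero almost everywhere. Replace $g(x_j)$ in (1), (3) and (6) by $\int g(x_j+n^{-1/2}y)\,dP(y)$. Then (a) remains true, with $c$ depending also on $P$.*

Part (c) covers pixel averages, Gaussian blur and every compactly supported point spread function at the scale of the pixels.

The second result concerns random designs. Its bounds do not depend on the redundancy.

**(D)** The $x_j$ are independent, and the average of their densities is at most $D$.

**Theorem 2** *Suppose that (D) holds, $n\ge n_0(d,D)$ and $1\le\Lambda\le n$. Each of the following statements holds with probability at least $1-1/n$ over the design.*

*(a) Every tight frame satisfies $\sup_H\iota(1_H)^2/n\ge cn^{-1/d}(\log n)^{-16}$. The same lower bound holds for the maximal risk on $\mathcal J$ of every estimator of type A.*

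*(b) Every estimator of type B with slope $\Lambda$, in every tight frame, satisfies*
$$\sup_{g\in\mathcal J}r(\hat g,g)\ge c\Lambda^{-2}n^{-1/d}(\log n)^{-32}.$$

The next theorem shows that both exponents are sharp. Part (a) is the familiar Haar calculation. Part (b) is a discrete relative of the logarithmic bounds for polyhedral Lebesgue constants (Belinsky, 1977).

**Theorem 3** *(a) Let $l_n=\lceil d^{-1}\log_2n\rceil$. If every dyadic cube of side $2^{-l_n}$ contains at most $M$ design points, then a type A estimator in a Haar basis has maximal risk at most $CMn^{-1/d}$ on $\mathcal G_k$.*

*(b) Let the design be $\{1/m,\dots,1\}^d$, with $n=m^d$, and let $k>d/2$. Then soft thresholding at $(2\log n)^{1/2}$ in the real discrete Fourier basis has maximal risk at most $Cn^{-1/2}(\log n)^{d+2}$ on $\mathcal G_k$.*

## 4. Comparison of rates

In Theorem 3(a), $M$ is bounded on a grid. Under (D), Chernoff's inequality gives $M\le C\log n$ with probability at least $1-1/n$. For $k>d/2$ we therefore have the following rates on $\mathcal G_k$.

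| Design | Best type A estimator | Adjusted estimator (4) |
|---|---|---|
| Grid, $d=2$ | $n^{-1/2}$ | $n^{-k/(k+1)}$ |
| Grid, $d\ge3$ | $n^{-1/2}$, up to logarithms | $n^{-2k/(2k+d)}$ |
| Random, under (D) | $n^{-1/d}$, up to logarithms | $n^{-2k/(2k+d)}$ |

The last row holds for every $k\ge1$. It gives a polynomial gap unless $(k,d)=(1,2)$.

For $d\ge3$ the advantage of the grid is fragile. Move each grid point independently and uniformly within an adjacent cube of side $\epsilon n^{-1/d}$, where $\epsilon\in(0,1)$ is fixed. Then (D) holds with $D=C\epsilon^{-d}$. The best exponent falls from $1/2$ to $1/d$, even though the basis may be rebuilt for the new points.

## 5. Concluding remarks

In several variables, the adjustment suggested by Kang, Koo and Park (2000) gains a power of $n$ over all type A estimators, in the ranges given in Section 4. On random designs it does so over soft thresholding in all tight frames as well.

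Some other rules are covered at the cost of a factor $\log n$. Suppose that a rule in an orthonormal basis commutes with sign changes of the coefficients, as block James–Stein shrinkage does. Its total risk at coefficients $a_i$ is at least the Bayes risk for independent random signs, and hence at least $c\sum_i a_i^21\{|a_i|\le1\}$. Summing over $\Delta=2^{-l}$, $0\le l\le\lceil\log_2n\rceil$, gives at least $c\,\iota(1_H)^2$. So the ideal risk bounds apply.

We have not optimized the powers of $\log n$ and $\Lambda$. Theorem 1(b) deteriorates with $R$, so it does not settle the risk of full cycle spinning on an exact grid. The theorems do not cover sparse synthesis in a dictionary, or bases chosen from the responses. Wedgelets (Donoho, 1999) and bandlets are of this kind, and like (4) they fit the geometry of the jump.

## 6. Proofs

### 6.1. Proof of Lemma 1

Let $\hat g$ be a nearest point to $Y$ in a union of $Q$ subspaces $V_q$, each of dimension at most $p$, where $p\ge1$. Fix $y$ in the union. Let $\xi$ be the largest norm of the projections of $\varepsilon$ onto the spaces $V_q+\mathbb Ry$. Then
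$$\|\hat g-g\|^2\le\|y-g\|^2+2\xi\|\hat g-y\|,\qquad Ee^{\xi^2/4}\le Q2^{(p+1)/2}.$$
The triangle and Jensen inequalities give
$$E\|\hat g-g\|^2\le C(\|y-g\|^2+p+\log Q). \tag{9}$$

The estimator (4) is of this form with $p\le Cb^{-d}$. Half-spaces cut out at most $(n+1)^{d+1}$ subsets of the design, so $\log Q\le C\log n$. Taylor's formula supplies $y$ with $\|y-g\|^2\le Cnb^{2k}$. □

### 6.2. Reduction to thin strips

For every estimator of type A and every $y\in\mathbb R^n$,
$$\sup_{|\Delta|\le1}n\,r(\hat g,\Delta y)\ge\iota(y)^2/11. \tag{10}$$
To see this, put $a_i=\langle y,u_i\rangle$. For a coordinatewise rule, give $\Delta$ the density $\cos^2(\pi\Delta/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The van Trees inequality bounds the average risk in coordinate $i$ below by $a_i^2/(a_i^2+\pi^2)$. For a selection rule and $\Delta=1$, the loss in coordinate $i$ is at least $\min\{a_i^2,\langle\varepsilon,u_i\rangle^2\}$. Its mean is at least $0.3\min(a_i^2,1)$.

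Thus the claims about type A follow from those about $\iota$. We shall use that $\iota$ is subadditive and that, for $K\ge1$,
$$\iota(y)\le\|y\|,\qquad\iota(by)\le\max(1,|b|)\,\iota(y),\qquad\sum_{|\langle u_i,y\rangle|\le K}w_i\langle u_i,y\rangle^2\le K^2\iota(y)^2. \tag{11}$$

**Lemma 2** *Let $\hat g$ be of type B, $N=n\sup_{g\in\mathcal J}r(\hat g,g)$ and $K\ge1$. Let $h=1_{H_1}-1_{H_0}$ for half-spaces $H_0\subset H_1$. Then, for every $y\in\mathbb R^n$,*
$$\langle h,y\rangle\le6K(RN)^{1/2}\|y\|+3\Lambda\sum_{|\langle u_i,h\rangle|>K}w_i|\langle u_i,h\rangle\langle u_i,y\rangle|. \tag{12}$$
*If the index set $B$ contains the support of $h$, and $s_i^2=\sum_{j\in B}u_{ij}^2$, then*
$$\|h\|^2\le6K^2(N|B|)^{1/2}+3\Lambda\sum_{|\langle u_i,h\rangle|>Ks_i}w_i\langle u_i,h\rangle^2. \tag{13}$$

*Proof.* Let $\phi$ be the standard normal density, and put
$$\lambda_i(a)=\frac{d}{da}E\eta_i(a+\varepsilon_1)=\int\phi(t-a)\,d\eta_i(t).$$
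By (8), the measure $d\eta_i$ gives mass at most $2\Lambda$ to each unit interval. Hence $0\le\lambda_i\le3\Lambda$. The function $e^{a^2/2}\lambda_i(a)$ is the Laplace transform of a positive measure, so it is log-convex or identically zero. Consequently, if $|a_1-a_0|\le1$ and $a$ lies between $a_0$ and $a_1$, then
$$\lambda_i(a)\le e^{1/8}\max\{\lambda_i(a_0),\lambda_i(a_1)\}. \tag{14}$$

Gaussian integration by parts gives
$$A(g):=E_g(\hat g\,\varepsilon^T)=\sum_iw_i\lambda_i(\langle g,u_i\rangle)u_iu_i^T.$$
The random variables $1,\varepsilon_1,\dots,\varepsilon_n$ are orthonormal. By Bessel's inequality, for $g\in\mathcal J$,
$$\|E_g\hat g-g\|^2+\|A(g)\|_F^2\le N,$$
where $\|\cdot\|_F$ is the Frobenius norm.

Take $g_0=K^{-1}1_{H_0}$ and $g_1=K^{-1}1_{H_1}$. Put $\lambda_i^*=\lambda_i(\langle g_0,u_i\rangle)+\lambda_i(\langle g_1,u_i\rangle)$ and $A^*=A(g_0)+A(g_1)$, so that $\|A^*\|_F\le2N^{1/2}$. The two bias bounds and the mean value theorem yield
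$$\langle h,y\rangle\le2KN^{1/2}\|y\|+\sum_iw_i\bar\lambda_i|\langle u_i,h\rangle\langle u_i,y\rangle|,$$
where $0\le\bar\lambda_i\le3\Lambda$. By (14), $\bar\lambda_i\le2\lambda_i^*$ whenever $|\langle u_i,h\rangle|\le K$.

Since $\lambda_i^*\ge0$, we have $\sum_i(w_i\lambda_i^*)^2\le\|A^*\|_F^2$. Also $\sum_i\langle u_i,y\rangle^2\le R\|y\|^2$. By the Cauchy–Schwarz inequality, the indices with $|\langle u_i,h\rangle|\le K$ contribute at most $4K(RN)^{1/2}\|y\|$. This proves (12).

For (13), take $y=h$ and note that $s_i\le1$ and $\|h\|^2\le|B|$. The indices with $|\langle u_i,h\rangle|\le Ks_i$ contribute at most
$$2K^2\sum_iw_i\lambda_i^*s_i^2=2K^2\sum_{j\in B}A^*_{jj}\le4K^2(N|B|)^{1/2}.\qquad\square$$

We now define the strips. The design will be mapped linearly to points $z_j\in\mathbb R^p$, where $p=2$ or $p=d$. Write $\theta=(\omega,t)\in S^{p-1}\times\mathbb R$. Let $\mu$ be the product of the uniform probability measure and Lebesgue measure.

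Fix a smooth kernel $\Psi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,d$. For small $\delta>0$, put $\chi=1_{(0,\delta]}$, $\kappa=\chi-\chi*\Psi$ and
$$h_\theta(z)=\chi(\omega\cdot z-t),\qquad\tilde h_\theta(z)=\kappa(\omega\cdot z-t),\qquad B_\theta=\{z:|\omega\cdot z-t|\le2\}.$$
Then $h_\theta$ is a difference of indicators of nested half-spaces. The total variation of $\kappa$ is at most $C$, and
$$|h_\theta-\tilde h_\theta|\le C\delta1_{B_\theta},\qquad|\tilde h_\theta|\le2\cdot1_{B_\theta},\qquad|\hat\kappa(s)|\le C\min(\delta,|s|^{-1})\min(1,|s|^d). \tag{15}$$

Let $F$ be a finite signed measure on $\mathbb R^p$, and let $\Omega$ be a symmetric set of directions. Plancherel's identity in $t$ and polar coordinates give
$$\int_{\Omega\times\mathbb R}\Big(\int\tilde h_\theta\,dF\Big)^2d\mu=c_p\int_{\xi/|\xi|\in\Omega}|\hat\kappa(|\xi|)|^2\,|\hat F(\xi)|^2\,|\xi|^{1-p}\,d\xi. \tag{16}$$

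### 6.3. Proof of Theorem 1

The following uncertainty principle is in the spirit of Donoho and Stark (1989). The use of intersections of transversal strips goes back to Córdoba (1977).

**Lemma 3** *Let $z_j$, $j\in J$, be finitely many points of $\mathbb R^2$ at mutual distances at least one. For every $u\in\mathbb R^J$ and every measurable set $E$,*
$$\int_E\Big(\sum_{j\in J}u_j\tilde h_\theta(z_j)\Big)^2d\mu\le C\{\delta^2\log(1/\delta)+\mu(E)/\delta\}\|u\|^2.$$

*Proof.* Let $F$ put mass $u_j$ at $z_j$. For any disc $U$ of radius one, majorizing $1_U$ by a Gaussian function gives
$$\int_U|\hat F|^2\le C\sum_{j,j'}|u_ju_{j'}|e^{-|z_j-z_{j'}|^2/4}\le C\|u\|^2.$$

Divide the circle into $2\lceil1/\delta\rceil$ equal arcs, and let the sets $\Omega_l$ be the unions of antipodal arcs. The part of the cone over $\Omega_l$ with $q\le|\xi|<q+1$ is covered by $C(1+q\delta)$ unit discs. By (15) and (16),
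$$\int_{\Omega_l\times\mathbb R}\langle u,\tilde h_\theta\rangle^2d\mu\le C\|u\|^2\sum_{q\ge0}\frac{1+q\delta}{1+q}\min\Big\{\delta^2,\frac1{(1+q)^2}\Big\}\le C\delta^2\log(1/\delta)\|u\|^2.$$

We may assume that $\mu(E)<\infty$. Let $v\in L_2(\mu)$ be supported in $E$. Let $v_l$ be its restriction to $\Omega_l\times\mathbb R$, and put $y_l=\int v_l\tilde h_\theta\,d\mu\in\mathbb R^J$. By duality,
$$\|y_l\|^2\le C\delta^2\log(1/\delta)\|v_l\|_2^2.$$

Suppose that $\Omega_l$ and $\Omega_{l'}$ are neither equal nor adjacent. The corresponding strips $B_\theta$ and $B_{\theta'}$ then cross at an angle of at least $c\delta$. Their intersection lies in a rectangle with sides $4$ and $C/\delta$, and so contains at most $C/\delta$ of the points. Hence
$$|\langle y_l,y_{l'}\rangle|\le C\delta^{-1}\|v_l\|_1\|v_{l'}\|_1.$$
The equal and adjacent pairs contribute at most $3\sum_l\|y_l\|^2$ in total. Therefore
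$$\Big\|\sum_ly_l\Big\|^2\le C\delta^2\log(1/\delta)\|v\|_2^2+C\delta^{-1}\|v\|_1^2.$$
Since $\|v\|_1^2\le\mu(E)\|v\|_2^2$, duality completes the proof. □

*Reduction to the plane.* We construct a linear map of rank two, $x_j\mapsto z_j\in\mathbb R^2$, with two properties. First, $|z_j|\le Cn^{1/2}$ for all $j$. Second, the points indexed by some set $J$ with $|J|\ge\rho n/2$ are at mutual distances at least one. For $d=2$, take $z_j=n^{1/2}x_j/\rho$.

For $d\ge3$, let $G$ be a $2\times d$ standard Gaussian matrix. Then
$$\Pr\{|G(x-x')|\le a\}\le a^2|x-x'|^{-2}.$$
A ball of radius $s\ge\rho n^{-1/d}$ contains at most $Cns^d$ of the separated points in (S). Since $d\ge3$, the sum of $|x-x'|^{-2}$ over distinct pairs of these points is at most $Cn^2$.

Take $a=cn^{-1/2}$ with $c$ small. By Markov's inequality, some $G$ of rank two has $\|G\|_F^2\le8d$ and brings at most $\rho n/2$ of these pairs within distance $a$. Delete one point of each such pair to obtain $J$, and put $z_j=Gx_j/a$ for all $j$. Half-planes in $z$ pull back to half-spaces in $x$.

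*Parts (a) and (b).* Let $h'_\theta$ and $\tilde h'_\theta$ be the vectors $h_\theta$ and $\tilde h_\theta$ with the coordinates outside $J$ set to zero. All four vectors vanish outside a set of $\mu$-measure $Cn^{1/2}$. Moreover,
$$\int\|h_\theta\|^2d\mu=\delta n,\qquad\int\langle h_\theta,h'_\theta\rangle\,d\mu\ge\rho\delta n/2,\qquad\int\|h'_\theta-\tilde h'_\theta\|^2d\mu\le C\delta^2n.$$

Put $K=1/\delta$ and $E_i=\{\theta:|\langle u_i,h_\theta\rangle|>K\}$. By (5) and Markov's inequality, $\sum_iw_i\mu(E_i)\le\delta^3n$. Lemma 3, (5) and $\sum_iw_i=n$ now give
$$\sum_iw_i\int_{E_i}\langle u_i,h'_\theta\rangle^2d\mu\le C\delta^2n+C\sum_iw_i\{\delta^2\log(1/\delta)+\mu(E_i)/\delta\}\le Cn\delta^2\log(1/\delta).$$
Let
$$\beta_\theta=\sum_iw_i1_{E_i}(\theta)\,|\langle u_i,h_\theta\rangle\langle u_i,h'_\theta\rangle|.$$
The Cauchy–Schwarz inequality yields $\int\beta_\theta\,d\mu\le C\delta n\{\delta\log(1/\delta)\}^{1/2}$. Choosing $\delta=c\Lambda^{-3}$ with $c$ small, we obtain
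$$3\Lambda\int\beta_\theta\,d\mu\le\rho\delta n/4. \tag{17}$$

Integrate (12) with $y=h'_\theta$. Since $\int\|h'_\theta\|\,d\mu\le C(\delta n^{3/2})^{1/2}$, we get
$$\rho\delta n/4\le C\delta^{-1}(RN\delta n^{3/2})^{1/2}.$$
Thus $N\ge c\delta^3R^{-1}n^{1/2}$, which is (b).

For (a), choose $\delta$ as above with $\Lambda=1$. By (5) and (11),
$$\langle h_\theta,h'_\theta\rangle\le K\iota(h_\theta)\|h'_\theta\|+\beta_\theta.$$
Integration, (17) and the Cauchy–Schwarz inequality give, for a constant $c_1\in(0,1)$,
$$\int\iota(h_\theta)^2d\mu\ge c_1n. \tag{18}$$
Since $\iota(h_\theta)\le2\sup_H\iota(1_H)$, it follows that $\sup_H\iota(1_H)^2\ge cn^{1/2}$.

*Part (c).* Let $g_{\omega,t}$ be the blurred vector of the half-plane $\{\omega\cdot z>t\}$, and put $N_0=\sup_{\omega,t}\iota(g_{\omega,t})^2$. The vector $g_{\omega,t}-g_{\omega,t+1}$ has entries $\zeta_\omega(\omega\cdot z_j-t)$, where
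$$\zeta_\omega(s)=P\{y:0<s+\omega\cdot y/\rho\le1\}.$$
For almost every $\omega$, the Fourier transform of $\zeta_\omega$ is nonzero almost everywhere. By Wiener's $L_2$ theorem, the translates of $\zeta_\omega$ then span a dense subspace of $L_2(\mathbb R)$.

Put $\epsilon=c_1/6$. Let $O_Q$ be the set of $\omega$ for which
$$\Big\|\chi-\sum_{q=1}^Qb_q\zeta_\omega(\cdot-t_q)\Big\|_2<\epsilon$$
for some real $t_q$ and some $|b_q|\le Q$. These sets are open and increase to a set of probability one. Fix $Q$, depending only on $P$ and $\rho$, such that $O_Q$ has probability at least $1-\epsilon$.

For $\omega\in O_Q$, subadditivity and (11) give $\iota(h_\theta)\le2Q^2N_0^{1/2}+\|e_\theta\|$, where the approximation error satisfies $\int\|e_\theta\|^2dt\le\epsilon^2n$. For the other $\omega$ we use $\int\iota(h_\theta)^2dt\le n$. Hence (18) implies
$$c_1n\le CQ^4N_0n^{1/2}+3\epsilon n.$$
So $N_0\ge cn^{1/2}$, and (10) finishes the proof. □

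### 6.4. Proof of Theorem 2

The next lemma is a local form of the upper restricted isometry bound of Rudelson and Vershynin (2008). Its threshold involves only the part of the vector lying in $B_\theta$, and this removes the dependence on redundancy. The proof uses Maurey's random approximation method, in the manner of the margin bounds of Schapire, Freund, Bartlett and Lee (1998).

**Lemma 4** *Let $z_1,\dots,z_n$ be independent random points, and let $\nu$ be the sum of their laws. Let $\mu$ be a finite measure on a set $\Theta$ with $|\Theta|\le n^a$. Let $f_\theta$ be fixed functions and $B_\theta$ fixed sets with $|f_\theta|\le1_{B_\theta}$. Suppose that*
$$\Big\|\int v(\theta)f_\theta\,d\mu\Big\|_{L_2(\nu)}^2\le\gamma\|v\|_{L_2(\mu)}^2\qquad\text{for all }v.$$
*Put $Tu(\theta)=\sum_ju_jf_\theta(z_j)$ and $s_\theta(u)^2=\sum_ju_j^21_{B_\theta}(z_j)$. There is a constant $C_a$, depending only on $a$, such that for $K_0=C_a(\log n)^4$, with probability at least $1-1/n$,*
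$$\int\big(|Tu(\theta)|-K_0s_\theta(u)\big)_+^2\,d\mu\le K_0^2\gamma\|u\|^2\qquad\text{for all }u\in\mathbb R^n.$$

*Proof. Step 1: the event.* Let $L=C_0\log n$, where $C_0$ is large in terms of $a$. A *word* is a finite sequence of triples $(\theta_q,\sigma_q,b_q)$ with $\theta_q\in\Theta$, $\sigma_q=\pm1$ and $b_q\in\{1,\sqrt2,\dots,\sqrt n\}$. Associate with it
$$W=\sum_q\frac{\sigma_qf_{\theta_q}}{Lb_q},\qquad V=\sum_q\frac{1_{B_{\theta_q}}}{(Lb_q)^2},\qquad G=\{z:|W(z)|\ge1/2,\ V(z)\le2/L\}.$$
Let $\#G$ be the number of $j$ with $z_j\in G$. Independence gives $Ee^{\#G}\le e^{2\nu(G)}$. There are at most $n^{(a+2)\ell}$ words of length $\ell$, and the empty word has $G=\emptyset$. So, with probability at least $1-\sum_{\ell\ge1}n^{-2\ell}\ge1-1/n$, every word of every length $\ell$ satisfies
$$\#G\le2\nu(G)+(a+4)\ell\log n. \tag{19}$$
Fix points $z_1,\dots,z_n$ with this property.

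*Step 2: a bound for level sets.* Let $\psi=\sum_\theta\alpha_\theta f_\theta$. Suppose that $|\psi(z_j)|\ge\lambda>0$ for all $j$ in a set $F$ of size $M\ge1$. Put $n_\theta(F)=\#\{j\in F:z_j\in B_\theta\}$ and $b_\theta=\max\{1,n_\theta(F)\}^{1/2}$. We claim that
$$\lambda M\le L^2\sum_\theta|\alpha_\theta|b_\theta+12M^{1/2}\|\psi\|_{L_2(\nu)}. \tag{20}$$
We may assume that $\lambda=1$ and $\sum_\theta|\alpha_\theta|b_\theta\le M/L^2$. Since $\sum_\theta|\alpha_\theta|\ge1$, this implies $M\ge L^2$.

Form a random word in which the triple $(\theta,\operatorname{sgn}\alpha_\theta,b_\theta)$ occurs a Poisson number of times with mean $L|\alpha_\theta|b_\theta$, independently over $\theta$. Probabilities in this step refer to the word only. Its expected length is at most $M/L$, and
$$EW(z)=\psi(z),\qquad\operatorname{Var}W(z)\le\bar V(z):=EV(z)=\sum_\theta\frac{|\alpha_\theta|1_{B_\theta}(z)}{Lb_\theta}.$$
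In particular, $\sum_{j\in F}\bar V(z_j)\le M/L^3$. By the Chebyshev and Markov inequalities, the expected number of $j\in F$ with $z_j\notin G$ is at most $(4+L/2)M/L^3\le M/8$.

Now let $z$ satisfy $|\psi(z)|<1/4$. The summands of $W(z)$ are bounded by $1/L$. If $\bar V(z)\le4/L$, Bernstein's inequality therefore gives $\Pr\{|W(z)|\ge1/2\}\le2e^{-L/131}$. The summands of $V(z)$ lie in $[0,L^{-2}]$. If $\bar V(z)>4/L$, the lower Chernoff bound therefore gives
$$\Pr\{V(z)\le2/L\}\le e^{-L^2\bar V(z)/8}\le e^{-L/2}.$$
In both cases $\Pr\{z\in G\}\le1/n$. Since $\nu$ has mass $n$, we obtain $E\nu(G\cap\{|\psi|<1/4\})\le1$.

Three applications of Markov's inequality show that some word has
$$\ell\le4M/L,\qquad\#G\ge M/2,\qquad\nu(G\cap\{|\psi|<1/4\})\le4.$$
For this word, (19) yields
$$M/2\le2\nu\{|\psi|\ge1/4\}+8+4(a+4)M/C_0.$$
For large $C_0$, the last two terms sum to at most $M/4$. Hence $\|\psi\|_{L_2(\nu)}^2\ge M/128$, which proves (20).

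*Step 3: summation.* Given $v$, put $\alpha_\theta=v(\theta)\mu\{\theta\}$ and $\psi=\sum_\theta\alpha_\theta f_\theta$. For an index set $F$, let $\psi_F$ be the same sum restricted to those $\theta$ with $n_\theta(F)\ge1$. Then $\psi_F(z_j)=\psi(z_j)$ for $j\in F$, and $\|\psi_F\|_{L_2(\nu)}\le\gamma^{1/2}\|v\|_2$.

Apply (20) to $\psi_F$ and to the $q$ indices of $F$ at which $|\psi(z_j)|$ is largest. Divide by $q$ and sum over $q\le|F|$. This gives
$$\sum_{j\in F}|\psi(z_j)|\le C(\log n)^3\Big\{\int|v|\,n_\theta(F)^{1/2}d\mu+(\gamma|F|)^{1/2}\|v\|_2\Big\}. \tag{21}$$

Given $u$, let $F_l=\{j:2^{-l-1}<|u_j|\le2^{-l}\}$ for $l\in\mathbb Z$. For every index set $S$,
$$\sum_l2^{-l}|S\cap F_l|^{1/2}\le C\log n\,\Big(\sum_{j\in S}u_j^2\Big)^{1/2}.$$
Indeed, each term is at most twice the square root on the right. The levels more than $\log_2n$ beyond the first nonempty one contribute at most twice the first nonzero term.

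Multiply (21) for $F=F_l$ by $2^{-l}$ and sum over $l$. We obtain
$$\int v\,Tu\,d\mu=\sum_ju_j\psi(z_j)\le K_0\int|v|\,s_\theta(u)\,d\mu+K_0\gamma^{1/2}\|v\|_2\|u\|.$$
The choice $v=\operatorname{sgn}(Tu)\,(|Tu|-K_0s_\theta(u))_+$ gives $\|v\|_2^2\le K_0\gamma^{1/2}\|v\|_2\|u\|$, as required. □

*Application to strips.* Put $m=n^{1/d}$ and $z_j=mx_j$. Under (D), the measure $\nu$ has density at most $D$ on $[0,m]^d$. By (15), $|\hat\kappa(s)|^2|s|^{1-d}\le C\delta^2$. Hence (16) and duality give
$$\Big\|\int v\,\tilde h_\theta\,d\mu\Big\|_{L_2(\nu)}^2\le C\delta^2\|v\|_2^2. \tag{22}$$

To obtain a finite family, restrict $\mu$ to $|t|\le d^{1/2}m+2$, so that its total mass is at most $Cm$. Partition this parameter set into at most $n^a$ cells of diameter at most $n^{-8}$, where $a=a(d)$. Replace each $\theta$ by a fixed representative of its cell. For large $n$, this changes $\omega\cdot z-t$ by at most $n^{-7}$ on $[0,m]^d$.

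Since $\kappa$ is bounded and has bounded variation, the change in $\tilde h_\theta(z)$ has squared $L_2(\mu\times\nu)$ norm at most $Cn^{-6}$. We shall choose $\delta\ge n^{-2}$, so (22) remains valid for the finite family. From now on we use this family, and write $|B_\theta|$ for the number of $z_j$ in $B_\theta$. Then
$$\int\|h_\theta\|^2d\mu\ge\delta n/2,\qquad\int|B_\theta|\,d\mu\le5n,\qquad\int\|h_\theta-\tilde h_\theta\|^2d\mu\le C\delta^2n. \tag{23}$$

Apply Lemma 4 to $f_\theta=\tilde h_\theta/2$, with $\gamma=C\delta^2$, and put $K=8K_0$. Note that $K$ does not depend on $\delta$. If $|\langle u,h_\theta\rangle|>Ks_\theta(u)$, then
$$\langle u,h_\theta\rangle^2\le4\langle u,h_\theta-\tilde h_\theta\rangle^2+16\big(|\langle u,\tilde h_\theta\rangle|-2K_0s_\theta(u)\big)_+^2.$$
Indeed, if the first term on the right is too small, then $|\langle u,\tilde h_\theta\rangle|>|\langle u,h_\theta\rangle|/2$, while $2K_0s_\theta(u)<|\langle u,h_\theta\rangle|/4$.

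On the event of Lemma 4, every tight frame therefore satisfies
$$\int\beta'_\theta\,d\mu\le CK^2\delta^2n,\qquad\text{where}\quad\beta'_\theta=\sum_{|\langle u_i,h_\theta\rangle|>Ks_\theta(u_i)}w_i\langle u_i,h_\theta\rangle^2.$$
Choose $\delta=c/(\Lambda K^2)$ with $c$ so small that $3\Lambda\int\beta'_\theta\,d\mu\le\delta n/4$. Since $\Lambda\le n$, we have $\delta\ge n^{-2}$ for large $n$.

Integrating (13) and using (23), we find $\delta n/4\le CK^2(Nmn)^{1/2}$. Thus
$$N/n\ge c\delta^2K^{-4}m^{-1}\ge c\Lambda^{-2}n^{-1/d}(\log n)^{-32},$$
which is (b).

For (a), take $\Lambda=1$. Since $s_\theta(u_i)\le1$, (5) and (11) give $\|h_\theta\|^2\le K^2\iota(h_\theta)^2+\beta'_\theta$. Integration yields $\delta n/4\le CK^2m\sup_H\iota(1_H)^2$. Hence $\sup_H\iota(1_H)^2/n\ge cK^{-4}m^{-1}$, and (10) finishes the proof. □

### 6.5. Proof of Theorem 3

(a) For a dyadic cube $Q$ of level less than $l_n$, let $W_Q$ consist of the vectors that are supported in $Q$, are constant on each child of $Q$ and sum to zero. At level $l_n$, let $W_Q$ consist of all vectors supported in $Q$ that sum to zero. These spaces and the constants form an orthogonal decomposition of $\mathbb R^n$. Choose an orthonormal basis in each.

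Let $V_H$ be spanned by the constants, the $W_Q$ of level less than $\lceil l_n/2\rceil$, and the $W_Q$ for which the vector $1_H$ is not constant on $Q$. A hyperplane meets at most $C2^{l(d-1)}$ cubes of level $l$. Hence
$$\dim V_H\le C(n^{1/2}+Mn^{1-1/d})\le CMn^{1-1/d}.$$
The space $V_H$ contains $1_H$, and it approximates $f$ uniformly to within $C2^{-l_n/2}$. Least squares over the spaces $V_H$ is a selection rule of type A, so (9) proves the claim.

(b) Index the grid by $z\in\{1,\dots,m\}^d$. Let $|g|_*$ be the sum of the moduli of the coefficients of $g$ in the system $e^{2\pi i\xi\cdot z/m}$, $\xi\in\{1,\dots,m\}^d$. Summing a geometric series in each coordinate shows that
$$|e^{iy\cdot z}|_*\le C(\log n)^d\qquad\text{for every }y\in\mathbb R^d. \tag{24}$$
The function $f$ extends to $\mathbb R^d$ with bounded Sobolev norm of order $k>d/2$. The Fourier transform of the extension then has bounded $L_1$ norm, and (24) gives $|f|_*\le C(\log n)^d$.

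Next consider the inequalities $y\cdot z-t\ge1$ for grid points in $H$ and $y\cdot z-t\le-1$ for the other grid points. This system in $(y,t)$ is feasible and has full column rank, so its solution set has a vertex. By Cramer's rule, it has an integer solution with entries at most $Cm^d$ in modulus.

For this solution, $y\cdot z-t$ takes integer values in $(-Q,Q)$, for an integer $Q\le Cm^{d+1}$. The indicator of $\{1,\dots,Q-1\}$ on $\mathbb Z/2Q\mathbb Z$ has Fourier coefficients of total modulus at most $C\log Q$. Substituting $y\cdot z-t$ in its expansion and using (24), we get $|1_H|_*\le C(\log n)^{d+1}$.

In the real Fourier basis, every $g\in\mathcal G_k$ thus satisfies
$$\iota(g)^2\le\sum_i|\langle g,u_i\rangle|\le Cn^{1/2}|g|_*\le Cn^{1/2}(\log n)^{d+1}.$$
By Theorem 1 of Donoho and Johnstone (1994), soft thresholding at $(2\log n)^{1/2}$ in any orthonormal basis has $E\|\hat g-g\|^2\le(2\log n+1)\{1+\iota(g)^2\}$. The result follows. □
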